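# Ensemble Structured Prediction with the Edit-Distance: Algorithms and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of competing with the best path expert when predictions of length $l$ are scored by the edit-distance. We give an efficient on-line algorithm whose loss is within a factor independent of $l$ of that of the best path, provided the targets are not too repetitive. If a $k$-gram that is unique in the target starts within every $r$ positions, the factor is $O(kr^2\log 2r)$. No assumption is made about the accuracy of the experts. We then prove that such a condition on the targets is necessary. Under cryptographic assumptions, no polynomial-time learner achieves a factor $l^{o(1)}$ on general targets, even with two experts, a binary alphabet and unrestricted predictions. The polynomial dependence on $r$ is also unavoidable, and for a natural subclass our bounds match up to polylogarithmic factors. The lower bounds rest on a simulation of Boolean formulas by path experts.

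## 1. Introduction

Several predictors of a sequence can often be combined into a better one by following different predictors at different positions. With $p$ experts and $l$ positions, there are $p^l$ such combinations, called *path experts*. Cortes, Kuznetsov & Mohri (2014) showed how to compete efficiently with the best of them when the loss is a sum over positions, building on the WMWP algorithm of Takimoto & Warmuth (2003). In pronunciation modeling and speech recognition, however, the loss of interest is the edit-distance. They concluded by asking for algorithms and guarantees for that loss.

An example shows that a position-wise loss is not an adequate substitute. Suppose the targets have distinct letters. The first expert always outputs the target delayed by one position. The second is correct on 1% of the inputs and outputs a foreign letter everywhere on the others. The Hamming loss prefers the second expert at every position. The resulting ensemble has expected edit-distance $0.99\,l$, while that of the first expert is at most $2$.

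Cortes et al. (2015) extended on-line path learning to rational and tropical losses. The latter include the edit-distance, but polynomial running time was established only for the former. Cortes et al. (2019) gave efficient algorithms for gains based on $n$-gram counts, which carry no edit-distance guarantee. On the negative side, finding the best path contains the median string problem. That problem is NP-hard (de la Higuera & Casacuberta, 2000), as is its analogue for permutations (Fischer et al., 2025). But a random input string is a 2-approximate median in expectation, so these results cannot exclude a factor of 2. To our knowledge, no efficient algorithm with a length-independent factor was known even for repetition-free targets, and no super-constant lower bound was known even for arbitrary ones.

We prove results of both kinds.

- **An algorithm (Theorem 4).** If a unique $k$-gram starts within every $r$ positions of each target, a factor $O(kr^2\log 2r)$ is achievable on-line in time polynomial in $l$ and $p^k$. For instance, the factor is an absolute constant for targets without a repeated trigram.
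- **Inapproximability (Theorems 9 and 10).** For arbitrary binary targets, no polynomial-time learner has factor $l^{o(1)}$, assuming the hardness of sparse parity with noise. No quasi-polynomial-time learner has factor $l^{o(1/\log\log l)}$, assuming the subexponential hardness of learning with errors (LWE).
- **The role of repetition (Corollary 11).** Under the LWE assumption and over a wide range of $r$, the best polynomial-time factor for $k=1$ lies between $r^{1-o(1)}$ and $r^{2+o(1)}$. It is $r^{1\pm o(1)}$ when the unique letters come in a known order, as time stamps do.

Our features adapt the embeddings of the Ulam metric of Charikar & Krauthgamer (2006) and, most closely, Andoni, Indyk & Krauthgamer (2009), who compare the windows next to each letter at all scales. The covering argument is familiar from monotonicity estimation (Ailon et al., 2007). Those embeddings compare two given non-repetitive strings. A learner must also handle arbitrary expert outputs, and must decode a string from features that belong to no string.

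Our lower bound nests cyclic shifts, an idea used for query lower bounds by Andoni, Krauthgamer & Onak (2010). Here the shifts evaluate logical gates, in the spirit of Barrington (1989). Abboud et al. (2016) simulated branching programs by exact edit-distance computations, whereas we need a large multiplicative gap. The passage from decryption to hardness of learning follows Kearns & Valiant (1994) and Klivans & Sherstov (2009), and the repetition of variables follows Pitt & Warmuth (1990).

Section 2 describes the scenario, Section 3 the algorithm, and Section 4 the lower bounds.

## 2. Learning scenario

On input $\mathbf x$, expert $j\in[1,p]$ predicts a letter $h_j^i(\mathbf x)\in\Sigma$ at each position $i\in[1,l]$. The learner sees only this table, so we identify it with $\mathbf x$. A path expert $\mathsf h=(j_1,\dots,j_l)$ predicts $\mathsf h(\mathbf x)=h^1_{j_1}(\mathbf x)\cdots h^l_{j_l}(\mathbf x)$. Targets $\mathbf y$ are strings of length at most $2l$. The learner may predict any string.

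The loss $\mathrm{ed}(u,v)$ is the least number of insertions, deletions and substitutions turning $u$ into $v$. We view an alignment as a list of columns, each a match or an edit. We use the following standard facts. The edit-distance is a metric, is subadditive under concatenation, and is unchanged by appending a common suffix. It does not increase when letters are renamed or erased. If $u=u_1\cdots u_m$, then $v$ can be cut into $v_1\cdots v_m$ with $\mathrm{ed}(u,v)=\sum_i\mathrm{ed}(u_i,v_i)$.

In the batch setting, the learner draws i.i.d. examples from a distribution $\mathcal D$ and predicts $\hat{\mathbf y}$ on a fresh input. It has *ratio* $\alpha$ on a class of targets if, for every $\mathcal D$ with targets in that class,
$$\mathbb E[\mathrm{ed}(\hat{\mathbf y},\mathbf y)]\le\alpha\,(\mathrm{OPT}+1),\qquad \mathrm{OPT}=\min_{\mathsf h}\mathbb E[\mathrm{ed}(\mathsf h(\mathbf x),\mathbf y)].$$
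Its running time includes training and prediction.

Fix $k,r\le l$. For a string $z$, let $g(z)$ be the sequence whose entry $0$ is the empty word and whose entry $i\in[1,|z|]$ is the $k$-gram starting at $i$, cut short at the end of $z$. We treat these entries as letters. One edit of $z$ causes at most $k$ edits of $g(z)$, so
$$\mathrm{ed}(g(z),g(\mathbf y))\le k\,\mathrm{ed}(z,\mathbf y).\tag{1}$$

An *anchor* of a string is a letter that occurs in it exactly once. A string is *$r$-anchored* if its first letter is an anchor and any $r$ consecutive letters include an anchor. A target $\mathbf y$ is *$(k,r)$-anchored* if $g(\mathbf y)$ is $r$-anchored. It is *$r$-numbered* if it is $(1,r)$-anchored and its anchors appear in increasing order, for a fixed order on $\Sigma$.

To cover arbitrary targets, replace every $r$th letter in each maximal run of non-anchors of $g(\mathbf y)$ by a fresh letter. The result $\bar g(\mathbf y)$ is $r$-anchored. The number of replacements is the *defect* $\delta(\mathbf y)$, which is zero for $(k,r)$-anchored targets.

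## 3. On-line learning approach

We construct a convex surrogate that depends only on pairs of $k$-grams. On path experts, it is bounded by a multiple of the edit-distance. At every point, it bounds the loss of a decoded string.

### 3.1. Pair features and surrogate loss

For a string $u$, letters $a,c$ and an offset $j\in\mathbb Z$, let
$$\Phi_{a,j,c}(u)=|\{i: u_i=a,\ u_{i+j}=c\}|.$$
For any finitely supported real array $\phi$ with these indices, write $\phi_{a,j}$ for the vector $(\phi_{a,j,c})_c$. Define the linear maps
$$N_a(\phi)=\phi_{a,0,a},\qquad R_{a,\rho}(\phi)=\frac1\rho\sum_{j=1}^{\rho}\phi_{a,j},\qquad L_{a,\rho}(\phi)=\frac1\rho\sum_{j=0}^{\rho-1}\phi_{a,-j},$$
for $\rho\in[1,2l]$. If $a$ is an anchor of $v$ and $\phi=\Phi(v)$, the last two give the letter frequencies in the $\rho$ places following $a$ and in the $\rho$ places ending at $a$.

Let $v$ be $r$-anchored, with set of anchors $U$. The *segment* of $a\in U$ runs from $a$ to just before the next anchor, or to the end of $v$. Its length $\lambda_a$ is at most $r$. Put $\psi=\phi-\Phi(v)$, $\theta=1/(16r)$, and
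$$e_a=\max_\rho\max\{\|R_{a,\rho}(\psi)\|_1,\|L_{a,\rho}(\psi)\|_1\}.$$
The surrogate is $S(\phi,v)=S_1+S_2+S_3$, where
$$S_1=\sum_a|N_a(\psi)|,\qquad S_2=\sum_{a\in U}\max_{1\le j\le\lambda_a}\|\psi_{a,j}\|_1,\qquad S_3=\sum_{a\in U}(e_a-\theta)_+.$$
It is convex in $\phi$. The three terms control which letters are anchors, what their segments contain, and the order of the segments.

The analysis uses a one-sided maximal inequality. Given a sequence with some marked places, let $M_i$ be the largest fraction of marked places in a window of the form $(i,i+\rho]$ or $(i-\rho,i]$, with $\rho\ge1$. Places beyond the ends count as unmarked.

**Lemma 1.** *If $m$ places are marked, then $|\{i:M_i>\lambda\}|\le 2m/\lambda$ for every $\lambda>0$.*

*Proof.* Take the leftmost $i$ having a window $(i,i+\rho]$ of density above $\lambda$, discard the places $i,\dots,i+\rho-1$, and repeat. The selected windows are disjoint, so at most $m/\lambda$ places are discarded. For windows $(i-\rho,i]$, take the rightmost $i$, discard the window itself, and repeat. □

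**Lemma 2.** *For any string $u$ and any $r$-anchored string $v$,*
$$S(\Phi(u),v)\le 4\ln(240r)\,\mathrm{ed}(u,v)\qquad\text{and}\qquad S_1+S_2\le6\,\mathrm{ed}(u,v).$$

*Proof.* Fix an optimal alignment and mark its $K=\mathrm{ed}(u,v)$ edit columns. At most $2K$ letter occurrences in $u$ and $v$ are unmatched, so $S_1\le2K$.

Each occurrence of $a$ contributes a vector of norm at most $1$ to $\psi_{a,j}$. The unmatched occurrences therefore add at most $2K$ to each of $S_2$ and $S_3$. An anchor $a$ of $v$ belongs to at most one match column, and it remains to bound the contribution of that column.

For $S_2$, consider the columns after that of $a$, up to and including the column of the next anchor of $v$. For the last anchor, take all later columns. The contribution is zero if these are all matches, and is at most $2$ otherwise. These ranges are disjoint, so $S_2\le4K$.

For $S_3$, let $i$ be the column of $a$, and suppose $\kappa$ of the next $\rho$ columns are edits. The letters of the match columns among them belong to the window of length $\rho$ following $a$ in both strings. Each of these two windows contains at most $\kappa$ other letters. This also holds if the alignment ends earlier, since both windows then lie within these columns. The contribution to $\|R_{a,\rho}(\psi)\|_1$ is thus at most $2\kappa/\rho\le2M_i$. The same argument applies to $L_{a,\rho}$. By Lemma 1,
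$$S_3\le2K+\sum_i(2M_i-\theta)_+\le2K+2\int_{\theta/2}^1\frac{2K}{\lambda}\,d\lambda=2K+4K\ln(32r).$$
The result follows from $8+4\ln(32r)\le4\ln(240r)$. □

### 3.2. Decoding

The decoder has access to $\phi$ but not to $v$.

---
**Algorithm 1** $\mathrm{Dec}(\phi)$.

1. Let $A=\{a:|N_a(\phi)-1|<1/2\}$.
2. For each $a\in A$, start a word $s_a$ with the letter $a$. For $j=1,\dots,r-1$: if exactly one letter $c$ has $\phi_{a,j,c}>1/2$, and $c\notin A$, append $c$; otherwise stop.
3. For distinct $a,b\in A$, draw an arc $a\to b$ if, for some $\rho$,
$$\sum_{c\in A}\min\{R_{a,\rho}(\phi)_c,\;L_{b,\rho}(\phi)_c\}>\frac1{2r}.\tag{2}$$
4. While the graph has two vertices not joined in exactly one direction, or three vertices forming a directed cycle, remove those vertices.
5. What remains is a transitive tournament. Return the words $s_a$ of its vertices, concatenated in its order.

---

**Lemma 3.** *For any $\phi$ and any $r$-anchored $v$ of length at most $2l+1$,*
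$$\mathrm{ed}(\mathrm{Dec}(\phi),v)\le144\,r^2\,S(\phi,v).$$

*Proof.* Mark the positions of $v$ whose letter lies in the symmetric difference $A\triangle U$. A letter $a\in A\triangle U$ occurring $m$ times in $v$ satisfies $|N_a(\psi)|\ge\max(m,1)/4$. Indeed, the error is at least $1/2$ if $m\le1$, and at least $m-3/2$ if $m\ge2$. Hence both $|A\triangle U|$ and the number of marked positions are at most $4S_1$.

Call $a\in A\cup U$ *bad* if one of the following holds, and *good* otherwise:

1. $a\in A\triangle U$;
2. $a\in U$ and $\|\psi_{a,j}\|_1\ge1/2$ for some $j\in[1,\lambda_a]$;
3. $a\in U$ and $e_a\ge2\theta$;
4. $a\in U$ and its position $i$ in $v$ has $M_i>1/(4r)$.

Using Lemma 1 for the last case, the number of bad letters is
$$B\le4S_1+2S_2+16rS_3+32rS_1\le36rS.$$

*Good letters have the correct segments.* Let $a$ be good. Since $\lambda_a\le r$ and condition 4 fails, none of the $\lambda_a$ positions following $a$ is marked. Since condition 2 fails, step 2 reads the correct letter at each of these offsets, and reads none beyond the end of $v$. It therefore stops exactly at the end of the segment of $a$.

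*Good letters are correctly ordered.* Let $a$ and $b$ be good. Replacing $\phi$ by $\Phi(v)$ in the left-hand side of (2), with $A$ fixed, changes it by at most $e_a+e_b<1/(4r)$.

Suppose $a$ precedes $b$ in $v$ at distance $\rho$. The two windows in (2) then coincide. They contain at least $\rho/r$ anchors, of which at most $\rho/(4r)$ are marked. The value for $\Phi(v)$ is therefore at least $3/(4r)$, and the arc $a\to b$ is drawn.

Suppose instead that $b$ precedes $a$. For every $\rho$, the two windows are disjoint. A letter common to both is not an anchor, so if it belongs to $A$, its positions are marked. The value for $\Phi(v)$ is therefore at most $1/(4r)$, and the arc $a\to b$ is not drawn.

It follows that every group removed in step 4 contains a bad letter, so at most $2B$ good letters are removed. To turn the output into $v$, delete the at most $B$ words of bad letters and insert the at most $3B$ missing segments. This costs at most $4rB\le144r^2S$. □

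### 3.3. On-line algorithm

For $0\le i\le j\le l$, entries $i$ and $j$ of $g(\mathsf h(\mathbf x))$ depend on the choices of $\mathsf h$ at no more than $2k$ positions. Let $P_{ij}$ be the set of possible choices at those positions, so that $|P_{ij}|\le p^{2k}$.

If $\pi\in P_{ij}$ produces the entries $a$ and $c$, let $E_{ij}(\pi,\mathbf x)$ be the indicator array of the set $\{(a,j-i,c),(c,i-j,a)\}$. The algorithm keeps one distribution $w^{ij}$ on each $P_{ij}$ and forms
$$\phi(w,\mathbf x)=\sum_{i\le j}\sum_{\pi\in P_{ij}}w^{ij}(\pi)\,E_{ij}(\pi,\mathbf x).$$
A path expert $\mathsf h$ defines a family of point masses $w_{\mathsf h}$ with $\phi(w_{\mathsf h},\mathbf x)=\Phi(g(\mathsf h(\mathbf x)))$. Since Lemma 3 holds for every array, the distributions need not be consistent with one another.

Set $G_0=2$, and $G_d=\mathbf 1_{d\le r}+2/d$ for $d\ge1$.

---
**Algorithm 2** Weighted majority with anchor decoding.

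Initialize each $w_1^{ij}$ to be uniform, and set $\eta_{ij}=(2/G_{j-i})\sqrt{k\ln p/T}$.

For $t=1,\dots,T$:

1. Compute $\mathrm{Dec}(\phi(w_t,\mathbf x_t))$. Predict the string $\hat{\mathbf y}_t$ formed by the first letters of its nonempty entries.
2. Receive $\mathbf y_t$. Compute a subgradient $\xi_t$ at $w_t$ of the convex function $f_t(w)=S(\phi(w,\mathbf x_t),\bar g(\mathbf y_t))$.
3. For all $i\le j$, set $w_{t+1}^{ij}(\pi)\propto w_t^{ij}(\pi)\exp(-\eta_{ij}\,\xi_t^{ij}(\pi))$.

---

The array has $O(l^2p^{2k})$ nonzero entries, and $S$ is built from sums and maxima of affine functions. Each round therefore takes time polynomial in $l$ and $p^k$.

**Theorem 4.** *Let $C_r=576\,r^2\ln(240r)$. For every sequence of examples, Algorithm 2 satisfies*
$$\sum_{t=1}^T\mathrm{ed}(\hat{\mathbf y}_t,\mathbf y_t)\le C_r\Big(k\min_{\mathsf h}\sum_{t=1}^T\mathrm{ed}(\mathsf h(\mathbf x_t),\mathbf y_t)+2\sum_{t=1}^T\delta(\mathbf y_t)\Big)+O\big(r^2l\,(r+\log l)\sqrt{kT\log p}\big).$$

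*Proof.* We first bound the subgradients. Changing one entry of $\phi$ with offset $d$ by $\epsilon$ has the following effects:

- $S_1$ changes only if $d=0$, and then by at most $|\epsilon|$;
- $S_2$ changes only if $1\le d\le r$, and then by at most $|\epsilon|$;
- $S_3$ changes by at most $|\epsilon|/\max(1,|d|)$.

Hence $|\xi_t^{ij}(\pi)|\le G_{j-i}$.

Exponential weights with rate $\eta$, on $N$ actions with losses in $[-G,G]$, has regret at most $(\ln N)/\eta+\eta G^2T/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply this to each pair $(i,j)$. By convexity, for every $\mathsf h$,
$$\sum_t\big(f_t(w_t)-f_t(w_{\mathsf h})\big)\le\sum_{i\le j}\sum_t\langle\xi_t^{ij},w_t^{ij}-w_{\mathsf h}^{ij}\rangle\le2\sqrt{kT\ln p}\,\sum_{i\le j}G_{j-i}.$$
The last sum is $O(l(r+\log l))$.

Taking first letters does not increase the edit-distance, so Lemma 3 gives
$$\mathrm{ed}(\hat{\mathbf y}_t,\mathbf y_t)\le144r^2f_t(w_t)+\delta(\mathbf y_t).$$
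Lemma 2 and (1) give
$$f_t(w_{\mathsf h})\le4\ln(240r)\big(k\,\mathrm{ed}(\mathsf h(\mathbf x_t),\mathbf y_t)+\delta(\mathbf y_t)\big).$$
Combining the three inequalities completes the proof. □

The factor improves when the order of the anchors is known.

**Proposition 5.** *For $r$-numbered targets, a variant of Algorithm 2 has total loss at most $96r$ times that of the best path expert, plus the last term of Theorem 4 with $k=1$.*

*Proof.* Take $k=1$ and use the surrogate $S_1+S_2$. Replace steps 3–5 of the decoder by listing the words $s_a$ in increasing order of $a$, with the empty word first.

In the proof of Lemma 3, call $a$ bad if condition 1 or 2 holds, or if $a\in U$ and one of the $\lambda_a$ positions after $a$ is marked. These ranges of positions are disjoint, so $B\le8S_1+2S_2$. Good letters have the correct segments and appear in the correct order. The decoding error is thus at most $2rB\le16r(S_1+S_2)$. Conclude as in Theorem 4, using the second bound of Lemma 2. □

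### 3.4. On-line-to-batch conversion

**Corollary 6.** *There is a batch learner with ratio $O(kr^2\log2r)$ on $(k,r)$-anchored targets that runs in time polynomial in $l$ and $p^k$. There is a polynomial-time learner with ratio $96r$ on $r$-numbered targets.*

*Proof.* Run the on-line algorithm on $T$ i.i.d. examples and predict with $w_t$ for a uniformly random $t\in[1,T]$. Since $w_t$ is independent of example $t$, the expected test loss equals the expected average on-line loss. The expected average loss of the best path in hindsight is at most $\mathrm{OPT}$. A polynomially large $T$ makes the remaining term at most $1$. □

For fixed $k$ and $r$, and with the loss normalized by $l$, that remaining term is $O(\log l\,\sqrt{\log p/T})$.

## 4. Computational lower bounds

Throughout this section there are two experts, named $0$ and $1$, and logarithms are in base 2.

### 4.1. Simulation of formulas

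Formulas use variables, constants, binary AND gates and negations. Negations do not count toward the depth. In the next theorem, a path stores an assignment and the input specifies a formula. The output is close to one of two fixed strings, according to the value of the formula.

**Theorem 7.** *For integers $n\ge1$, $D\ge0$ and $r\ge2$, set*
$$l_0=(D+6)\,n\,r\,(10r)^D,\qquad\Lambda=2(D+6)\,n\,90^D.$$
*There are strings $Y^0,Y^1\in\{0,1\}^{l_0}$ and path experts $\mathsf h_\sigma$, $\sigma\in\{0,1\}^n$, such that:*

1. *$\mathrm{ed}(Y^0,Y^1)\ge l_0/\Lambda$;*
2. *for every formula $f$ of depth at most $D$ on $n$ variables, there is a binary input table $\mathbf x_f$ with $\mathrm{ed}(\mathsf h_\sigma(\mathbf x_f),Y^{f(\sigma)})\le2l_0/r$ for all $\sigma$.*

*The strings and tables can be computed in time polynomial in $l_0$.*

*Proof.* We first allow extra letters $\#_0,\dots,\#_{D-1}$. Let $\omega^0=11000$ and $\omega^1=10100$. A binary word of length five with two ones is a rotation of $\omega^0$ if the ones are cyclically adjacent, and a rotation of $\omega^1$ otherwise. Define strings of length $m_j=nr(10r)^j$ by
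$$Y_0^0=0^{nr},\qquad Y_0^1=(10^{n-1})^r,\qquad Y_{j+1}^b=\Big(\prod_{i=1}^5Y_j^{\omega^b_i}\,\#_j^{\,m_j}\Big)^r.$$

Attach the positions of each level-0 block cyclically to the variables $1,\dots,n$. The path $\mathsf h_\sigma$ follows expert $\sigma_i$ at the positions attached to variable $i$, and expert $0$ at separators. It does not depend on $f$.

*Tables.* By induction on $j$, we build for each $f$ of depth at most $j$ a table whose output is within $2m_j/r$ of $Y_j^{f(\sigma)}$.

For a constant, both experts output the corresponding string. For a literal of variable $i$ at level $0$, expert $b$ outputs, at each position attached to $i$, the value of the literal when $\sigma_i=b$. Both experts output $0$ elsewhere. The output is $Y_0^0$ if the literal is false. Otherwise it is $Y_0^1$ rotated by fewer than $n$ places, which is within $2n=2m_0/r$ of $Y_0^1$.

A formula of depth at most $j+1$ is equivalent to $u\wedge v$ or $\neg(u\wedge v)$, with $u,v$ of depth at most $j$. Use the five formulas given below for the relevant case.

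| $(u,v)$ | $u\wedge v$: use $(v,\neg u,\neg v,u,0)$ | $\neg(u\wedge v)$: use $(v,u,\neg u,0,\neg v)$ |
|---|---|---|
| $(0,0)$ | 01100 | 00101 |
| $(1,0)$ | 00110 | 01001 |
| $(0,1)$ | 11000 | 10100 |
| $(1,1)$ | 10010 | 11000 |

In every case the five values form a rotation of $\omega^{f(\sigma)}$. Concatenate the five level-$j$ tables, each followed by the constant word $\#_j^{m_j}$, and repeat the result $r$ times.

Correcting the $5r$ inner blocks of the output costs at most $10m_j$. The corrected string is $Y_{j+1}^{f(\sigma)}$ rotated by at most $4m_j$ places in one direction or the other. Undoing the rotation costs at most $8m_j$. The total is $18m_j\le2m_{j+1}/r$.

*Separation.* Let $\Delta_j=\mathrm{ed}(Y_j^0,Y_j^1)$. Counting ones gives $\Delta_0\ge r$. We show that $\Delta_{j+1}\ge r\Delta_j/9$.

Write $m=m_j$ and $Y_{j+1}^0=P^r$, with $P$ indexed from $0$. Let $Q$ be the two-sided periodic extension of $Y_{j+1}^1$, whose level-$j$ blocks occupy the intervals $[2ms,2ms+m)$, $s\in\mathbb Z$. Suppose $P$ is at distance $e$ from a substring of $Q$ starting at index $z$. An optimal alignment moves each cut point by at most $e$. Hence, for every interval $[a,b)$ of $P$,
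$$\mathrm{ed}\big(P[a,b),\,Q[z+a,z+b)\big)\le3e.\tag{3}$$

Write $z=2ms+z'$ with $|z'|\le m$. The word $P[m,2m)$ contains only $\#_j$, while $Q[z+m,z+2m)$ contains $|z'|$ other letters. So $|z'|\le3e$.

Sliding a window by $|z'|$ places costs at most $2|z'|$ edits. By (3), the five level-$j$ blocks of $P$ are therefore each within $9e$ of the corresponding blocks $s,\dots,s+4$ of $Q$. Since $\omega^0$ is not a rotation of $\omega^1$, one of these five pairs consists of $Y_j^0$ and $Y_j^1$. Thus $e\ge\Delta_j/9$.

Summing over the $r$ copies of $P$ proves the recurrence. It follows that $\Delta_D\ge m_D/(n\,90^D)$.

*Binary alphabet.* Number the letters $1,\dots,D+2$. In all strings and tables, replace letter $a$ by the codeword $11\,0^a\,1\,0^{D+3-a}$, of length $D+6$. The path follows the same expert throughout a codeword. Distances grow by a factor of at most $D+6$, which gives statement 2.

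The pattern $11$ occurs only at the start of a codeword. An alignment of the two encoded strings with $e$ edits leaves at least $m_D-e$ codewords of the first intact, and each of them is matched to an equal codeword of the second. Hence $Y_D^0$ and $Y_D^1$ have a common subsequence of length $m_D-e$, and $\Delta_D\le2e$. This gives statement 1. □

### 4.2. Reduction from noisy linear equations

Consider samples $(a,\langle a,s\rangle+e)$ over $\mathbb Z_q$, with a fixed, uniformly chosen secret $s$. Call them *$\tau$-hard* if no circuit of size $\tau$ distinguishes them, with advantage at least $1/4$, from samples whose second component is uniform and independent. The following assumptions concern all sufficiently large dimensions. Each lower bound uses only one of them.

**Assumption A** (subexponential LWE; see Regev, 2009). Let $q\in[d^3,2d^3]$ be prime and let $a$ be uniform in $\mathbb Z_q^d$. Let $e$ be a discrete Gaussian of parameter $3\sqrt d$, conditioned on $|e|\le d$. For some $\gamma>0$, the samples are $2^{d^\gamma}$-hard.

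The conditioning excludes an event of probability only $2^{-\Omega(d)}$.

**Assumption B** (sparse parity with noise; see Alekhnovich, 2003, and Dao & Jain, 2024). Let $q=2$, let $a$ be uniform among vectors of weight $t$ in $\mathbb Z_2^n$, and let $\Pr[e=1]=n^{-1/2}$. For some $\gamma>0$ and every sufficiently large constant $t$, the samples are $n^{\gamma t}$-hard.

Given a sample $(a,b)$ and a uniform bit $\mu$, put $b'=b+\mu\lfloor q/2\rfloor$. Suppose $s$ is encoded by $\sigma\in\{0,1\}^n$. We say that the samples have *decoding formulas of depth $D$ and error $\eta$* if a formula $f$ of depth at most $D$ can be computed from $(a,b')$, in time polynomial in $n2^D$, such that $\Pr[f(\sigma)\ne\mu]\le\eta$ for every secret.

**Proposition 8.** *Assume that such formulas exist. Let $l\ge2l_0$, $\tau\ge l$, and*
$$\alpha\le\min\Big\{\frac r{144\Lambda},\frac1{16\eta}\Big\}.$$
*If a learner with running time $\tau$ has ratio $\alpha$ on binary targets of length $l$, or on $r$-numbered targets of length $l$, then the samples are not $\tau^{O(1)}$-hard.*

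*Proof.* Start from Theorem 7. In the binary case, pad the strings and tables with zeros up to length $l$.

In the numbered case, insert a new letter before each block of $r-1$ positions, then pad with further new letters. The new letters are increasing, and are the same for both experts and both targets. The number inserted before padding is $\lceil l_0/(r-1)\rceil\le\min\{l_0,3l_0/r\}$.

In either case, the modified strings satisfy
$$\Delta:=\mathrm{ed}(Y^0,Y^1)\ge l_0/\Lambda,\qquad\mathrm{ed}(\mathsf h_\sigma(\mathbf x_f),Y^{f(\sigma)})\le8l_0/r.$$
For numbered targets, the first bound follows by erasing the new letters, and the second by deleting and reinserting those that precede the padding.

Turn each sample into the example $(\mathbf x_f,Y^\mu)$. For a fixed secret, these examples are i.i.d. and $\mathrm{OPT}\le8l_0/r+\eta\Delta$. Since $l_0\ge r$, the expected test loss of the learner is at most
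$$\alpha\,(9\Lambda/r+\eta)\,\Delta\le\Delta/8.$$

Guess the test bit $\mu$ by choosing the one of $Y^0,Y^1$ nearer to the prediction. A wrong guess implies a loss of at least $\Delta/2$. By Markov's inequality, the guess is correct with probability at least $3/4$.

If the second components are uniform instead, the test bit is independent of everything given to the learner. The guess, with the learner stopped after time $\tau$, is then correct with probability $1/2$. Testing whether the guess is correct distinguishes the two cases with advantage at least $1/4$. □

### 4.3. Inapproximability

**Theorem 9.** *Under Assumption A, there are constants $c,C>0$ such that the following holds for all large $l$. If $\tau\ge l$ and $r\ge2$ satisfy*
$$\log(10r)\cdot\log\log\tau\le c\log l,$$
*then no learner with running time $\tau$ has ratio $r/(\log\tau)^C$, either on binary targets or on $r$-numbered targets.*

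*Proof.* Take $d=\lceil(\log\tau)^{2/\gamma}\rceil$, so that $2^{d^\gamma}\ge\tau^{\log\tau}$. Let $\sigma$ consist of the $n=d\lceil\log q\rceil$ bits of $s$.

The residue $b'-\langle a,s\rangle=e+\mu\lfloor q/2\rfloor$ determines $\mu$. It can be written as $b'+\sum_ic_i\sigma_i \bmod q$, with known integers $c_i\in[0,q)$. Thus $\mu$ is a symmetric function of a list of at most $nq$ copies of the variables. Symmetric functions of $m$ bits have formulas of depth $O(\log m)$, constructible in polynomial time (see Wegener, 1987). We obtain decoding formulas with $D=O(\log d)$ and $\eta=0$.

Consequently $144\Lambda=d^{O(1)}\le(\log\tau)^C$ for a suitable $C$. Also $\log(2l_0)=O(\log(10r)\log\log\tau)$, which is at most $\log l$ for small enough $c$. By Proposition 8, such a learner would contradict Assumption A. □

Taking $r$ as large as permitted shows that no quasi-polynomial-time learner has ratio $l^{o(1/\log\log l)}$. Taking $r=\lceil2^{2\sqrt{\log l}}\rceil$ shows that even the ratio $2^{\sqrt{\log l}}$ requires time $\exp(2^{\Omega(\sqrt{\log l})})$.

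**Theorem 10.** *Under Assumption B, for every $\beta\ge1$ there is a $c>0$ such that, for all large $l$, no learner with running time $l^\beta$ has ratio $l^c$ on binary targets.*

*Proof.* The parity $b'\oplus\langle a,\sigma\rangle$ has a formula of depth $D=2\lceil\log t\rceil$. It equals $\mu$ except with probability $\eta=n^{-1/2}$.

Take $n=\lfloor l^{1/(2D+4)}\rfloor$ and $r=n^2$. For constant $t$, we have $l_0=O(n^{2D+3})$ and $\Lambda=O(n)$. For large $l$, Proposition 8 therefore applies with $\alpha=\sqrt n/16$.

The resulting distinguisher has size $l^{O(\beta)}=n^{O(\beta\log t)}$, which is below $n^{\gamma t}$ when $t$ is a sufficiently large constant. Any $c<1/(4D+8)$ then satisfies the statement. □

These bounds also apply on-line. Suppose an algorithm takes polynomial time per round and has total loss at most $\alpha\ge1$ times that of the best path, plus $\mathrm{poly}(l)\,T^{1-\epsilon}$ for some fixed $\epsilon>0$. The conversion of Corollary 6 turns it into a polynomial-time batch learner with ratio $\alpha$.

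Combining Corollary 6 with Theorem 9 for polynomial $\tau$ yields the following.

**Corollary 11.** *Under Assumption A, let $(\log l)^{\omega(1)}\le r\le l^{o(1/\log\log l)}$. The best ratio achievable in polynomial time is $r^{1\pm o(1)}$ on $r$-numbered targets. It lies between $r^{1-o(1)}$ and $r^{2+o(1)}$ on $(1,r)$-anchored targets.*

## 5. Conclusion

Under the stated assumptions, the efficient guarantees known for additive losses have no general counterpart for the edit-distance, even up to a subpolynomial factor. They can be recovered, up to a length-independent factor, when the targets contain frequent unique $k$-grams. That factor must grow polynomially with the spacing between these $k$-grams.

Two quantitative questions remain open: the exact exponent of $r$ for anchors in unknown order, and whether a ratio $l^\epsilon$ is achievable in polynomial time on all targets for each fixed $\epsilon>0$. We have not optimized the constants in Theorem 4 or evaluated the algorithm experimentally.

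## References

Abboud, A., Hansen, T. D., Vassilevska Williams, V., and Williams, R. Simulating branching programs with edit distance and friends. In *STOC*, 2016.

Ailon, N., Chazelle, B., Comandur, S., and Liu, D. Estimating the distance to a monotone function. *Random Structures & Algorithms*, 31(3), 2007.

Alekhnovich, M. More on average case vs approximation complexity. In *FOCS*, 2003.

Andoni, A., Indyk, P., and Krauthgamer, R. Overcoming the $\ell_1$ non-embeddability barrier: algorithms for product metrics. In *SODA*, 2009.

Andoni, A., Krauthgamer, R., and Onak, K. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*, 2010.

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1), 1989.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

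Charikar, M. and Krauthgamer, R. Embedding the Ulam metric into $\ell_1$. *Theory of Computing*, 2:207–224, 2006.

Cortes, C., Kuznetsov, V., and Mohri, M. Ensemble methods for structured prediction. In *ICML*, 2014.

Cortes, C., Kuznetsov, V., Mohri, M., and Warmuth, M. K. On-line learning algorithms for path experts with non-additive losses. In *COLT*, pp. 424–447, 2015.

Cortes, C., Kuznetsov, V., Mohri, M., Rahmanian, H., and Warmuth, M. K. Online non-additive path learning under full and partial information. In *ALT*, pp. 274–299, 2019.

Dao, Q. and Jain, A. Lossy cryptography from code-based assumptions. arXiv:2402.03633, 2024.

de la Higuera, C. and Casacuberta, F. Topology of strings: median string is NP-complete. *Theoretical Computer Science*, 230, 2000.

Fischer, N., Goldenberg, E., Habib, M., and Karthik C. S. Hardness of median and center in the Ulam metric. arXiv:2504.16437, 2025.

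Kearns, M. and Valiant, L. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

Klivans, A. and Sherstov, A. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75(1), 2009.

Pitt, L. and Warmuth, M. K. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3), 1990.

Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

Takimoto, E. and Warmuth, M. K. Path kernels and multiplicative updates. *JMLR*, 4:773–818, 2003.

Wegener, I. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.
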